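# Convex Completion of Many Coupled Tensors Below the $n^{3/2}$ Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensors that share a mode are often completed jointly, but it has been unclear how much an efficient convex method gains from this when nothing is assumed about the data. We study $L=n^\lambda$ tensors of size $n\times n\times n$ coupled on one mode, using sum-of-squares relaxations of a coupled nuclear norm. For arbitrary data and an arbitrary set of entries, a polynomial-size semidefinite program has vanishing excess risk with about $n^{1+\alpha(\lambda)}$ entries per tensor, where
$$\alpha(\lambda)=\min_{k\in\{1,2,\dots\}}\max\Big\{\frac1k,\ \frac12-\frac{\lambda}{2k}\Big\}.$$
For every $\lambda>0$ this is polynomially below the $n^{3/2}$ barrier for a single tensor. We prove that this staircase is the exact threshold for the Rademacher complexity of the relaxations at constant level, even under uniform sampling. In particular, no polynomial number of coupled tensors brings them down to the information-theoretic exponent $1$. For $\lambda\in[0,2]\cup[3,4]$ we also give a matching lower bound against all low-degree predictors.

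## 1 Introduction

In this paper, we determine how much coupling helps sum-of-squares methods for tensor completion. Coupled tensors arise when several data sets describe the same entities, such as users, along otherwise unrelated modes. They are usually modeled by CP decompositions with common factors on the shared mode (Acar et al., 2014).

Wimalawarne and Mamitsuka (2018) introduced coupled nuclear norms to complete such tensors by convex optimization. They proved excess risk bounds for two tensors in a transductive setting, where both the data and the set of entries are arbitrary. Their construction uses the tensor nuclear norm, which is NP-hard to compute (Friedland and Lim, 2018). They left open the design of tractable methods and the analysis of more than two tensors.

These two questions belong together. If computation is ignored, a bounded low-rank $n\times n\times n$ tensor can be learned from $O(n)$ entries (Ghadermarzy et al., 2019), so sharing one mode saves only a constant factor. In polynomial time, the best known guarantees need about $n^{3/2}$ entries, and there is evidence that this is necessary (Barak and Moitra, 2016). A large benefit from coupling must therefore be computational.

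We show that this benefit exists and find its exact exponent. With $n$ coupled tensors, about $n^{4/3}$ entries per tensor suffice. With $n^2$ tensors, about $n^{5/4}$ suffice. No tensor needs to be well sampled, and the data need not follow any model. To our knowledge, these are the first polynomial-time guarantees below $n^{3/2}$ entries per tensor in this setting. The matching lower bound holds for every $\lambda$ and uses no conjecture.

We use the following notation. A coupled tensor is a list $\mathcal W=(\mathcal W_1,\dots,\mathcal W_L)$ with $\mathcal W_l\in\mathbb R^{N\times n\times n}$, where the first mode is shared. An entry is an index $e=(l,i,j,j')$, and $\mathcal W_e$ is its value. We write $\triangle$ for symmetric difference and $\sigma^F=\prod_{e\in F}\sigma_e$. We put $\ell=\log(3NnL)$.

## 2 Review of Coupled Completion

We review two lines of work.

### 2.1 Recovery with Side Information

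Several methods assume that the data are low rank and that side information reveals something about the factors. Yu and Xi (2022) obtain nearly linear sample complexity from one informative vector per mode. Li and Ng (2026) do so from an accurate subspace on one mode. Ibriga and Sun (2023) analyze a CP model coupled to a covariate matrix. Tabanelli et al. (2025) show that a coupled spiked matrix can make a spiked tensor efficiently recoverable. In our setting there is no easy source from which to learn the shared factors first, and there need not be any true factors.

### 2.2 Convex Norms and Excess Risk

The coupled norms of Wimalawarne et al. (2018) apply trace norms to unfoldings. They are tractable, but they constrain only the multilinear rank. For coupled nuclear norms of third-order tensors, the bound of Wimalawarne and Mamitsuka (2018) is $\tilde O(rB\sqrt n)$ divided by the number of entries, where $r$ is the rank and $B$ bounds the Euclidean weight of a component. A rank-one sign tensor has $B=n^{3/2}$, so this bound needs about $n^2$ entries.

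The closest work concerns a single tensor. Barak and Moitra (2016) introduced sum-of-squares tensor norms and related their Rademacher complexity to the refutation of random 3-XOR formulas. Abascal et al. (2021) extended refutation with $\tilde O(n^{3/2})$ equations to arbitrary sets of entries. Applied to each tensor separately, these results gain nothing from coupling.

## 3 Proposed Method: Sum-of-Squares Coupled Norms

In this section, we apply the relaxation of Barak and Moitra (2016) to coupled rank-one tensors with bounded factors. We introduce sign variables $x_i$, $y_{lj}$ and $z_{lj'}$, and reduce all polynomials by setting the square of each variable to $1$. A *pseudo-expectation of level $D$* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2D$ such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}p^2\ge0$ whenever $\deg p\le D$. For $D\ge2$, let
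$$\mathsf K_D=\big\{\mathcal W:\ \mathcal W_{(l,i,j,j')}=\tilde{\mathbb E}[x_iy_{lj}z_{lj'}]\text{ for some }\tilde{\mathbb E}\text{ of level }D\big\}.$$

This set is compact, convex and symmetric. It contains the atoms $(x\otimes y_l\otimes z_l)_{l\le L}$ built from sign vectors, and these span the whole space. Hence it is the unit ball of a norm $\|\cdot\|_D$, which we call the *sum-of-squares coupled norm*. Rounding coordinates independently to signs gives
$$\mathcal W_l=\sum_{s=1}^r x^{(s)}\otimes y_l^{(s)}\otimes z_l^{(s)}\ \text{ for all } l\quad\Longrightarrow\quad\|\mathcal W\|_D\le\sum_{s=1}^r\|x^{(s)}\|_\infty\max_l\|y_l^{(s)}\|_\infty\|z_l^{(s)}\|_\infty .$$
The ball of radius $r$ therefore contains every coupled CP model with $r$ shared components and factor entries in $[-1,1]$.

### 3.1 The Completion Model

We use the transductive setting of Shamir and Shalev-Shwartz (2014). Let $S$ be any set of entries of even size $|S|=Lm$, so that $m$ is the average number per tensor. Let $(\mathcal Y_e)_{e\in S}$ be any data. The set $S$ is split uniformly at random into equal training and test sets. Let $\mathcal L_{\rm Train}$ and $\mathcal L_{\rm Test}$ be the corresponding averages of a loss that is convex and $\Lambda$-Lipschitz in the prediction. We solve
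$$\hat{\mathcal W}\in\arg\min\{\mathcal L_{\rm Train}(\mathcal W):\ \|\mathcal W\|_D\le r\}.\tag{1}$$
The constraint is semidefinite, of size $(N+nL)^{O(D)}$. For fixed $D$ and an efficiently computable loss, (1) can be solved to any inverse polynomial accuracy in polynomial time.

## 4 Theoretical Analysis

In this section, we bound from both sides the Rademacher complexity
$$R_S(\mathsf K_D)=\frac1{|S|}\,\mathbb E_\sigma\sup_{\mathcal W\in\mathsf K_D}\sum_{e\in S}\sigma_e\mathcal W_e,$$
where the $\sigma_e$ are independent uniform signs. The proofs are in the Appendix. For an integer $k\ge1$, define
$$m_k=\frac NL+n\max\big\{n^{1/k},\ \sqrt N\,L^{-1/(2k)}\big\}.$$

**Theorem 1.** *Let $k\ge1$ and $D\ge k+2$. For every set $S$ of $Lm$ entries,*
$$R_S(\mathsf K_D)\le C_k\sqrt\ell\,\Big(\frac{m_k}{m}\Big)^{1/(12k+12)},$$
*where $C_k$ depends only on $k$. For all data, the solution of (1) satisfies*
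$$\mathbb E\Big[\mathcal L_{\rm Test}(\hat{\mathcal W})-\min_{\|\mathcal W\|_D\le r}\mathcal L_{\rm Test}(\mathcal W)\Big]\le8\Lambda r\,R_S(\mathsf K_D).$$

For the lower bounds, fix an integer $k\ge1$ and constants $\eta\in(0,1)$ and $\nu\geq1$. Let $n\to\infty$ with
$$N,L\le n^\nu,\qquad d\ge1,\qquad d^k\le n^{1-\eta},\qquad L\,(d^2/N)^{k+1}\le n^{-\eta}.\tag{2}$$
Put $\delta=\eta/(2k+2)$.

**Theorem 2.** *Assume (2). Let $S$ contain each entry independently with probability $d/(nN)$, so that each tensor has $nd$ entries on average. There is $c=c(k,\eta,\nu)>0$ such that, for every fixed $D\geq2$, the following holds with probability $1-o(1)$. For every $\sigma\in\{\pm1\}^S$, some $\mathcal W\in\mathsf K_D$ has $\mathcal W_e=c\,\sigma_e$ on all but $o(|S|)$ entries of $S$. In particular, $R_S(\mathsf K_D)\ge c-o(1)$.*

**Theorem 3.** *Assume (2) with $k\in\{2,3,5\}$. There is a set $S$ of $\Omega(Lnd)$ entries such that, for a uniformly random atom $\mathcal Y$, any $\lfloor n^\delta\rfloor$ of the values $(\mathcal Y_e)_{e\in S}$ are independent uniform signs. Consequently, every polynomial of degree less than $\lfloor n^\delta\rfloor$ in the training values predicts each test value with mean squared error at least $1$. Its coefficients may depend arbitrarily on $S$ and on the split.*

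For cubic tensors, the three theorems give the following result.

**Corollary 1.** *Let $N=n$ and $L=\lceil n^\lambda\rceil$, with $\lambda\ge0$ fixed.*

1. *If $a>\alpha(\lambda)$ and $D=\lceil\lambda\rceil+4$, then $R_S(\mathsf K_D)\le n^{-\Omega(1)}$ for every $S$ with $m\ge n^{1+a}$.*
2. *If $0<a<\alpha(\lambda)$, there is $c>0$ such that, for every fixed $D$, a uniform sample with $n^{1+a}$ expected entries per tensor has $R_S(\mathsf K_D)\ge c$ with probability $1-o(1)$.*
3. *If $0<a<\alpha(\lambda)$ and $\lambda\in[0,2]\cup[3,4]$, then predictors of degree $n^{\Omega(1)}$ fail, as in Theorem 3, on some $S$ with $m=\Omega(n^{1+a})$.*

The threshold alternates between slopes and plateaus. At integer $\lambda$ we have $\alpha(\lambda)=1/(\lambda+2)$.

| Number of tensors | $1$ | $n^{1/2}$ | $n$ | $n^{4/3}$ | $n^2$ | $n^{5/2}$ | $n^3$ |
|---|---|---|---|---|---|---|---|
| Entries per tensor | $n^{3/2}$ | $n^{17/12}$ | $n^{4/3}$ | $n^{4/3}$ | $n^{5/4}$ | $n^{5/4}$ | $n^{6/5}$ |

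The shape has a simple explanation. View the entries of one tensor as edges of a bipartite graph on its two private modes, with average degree $d=m/n$. Multiplying an atom around a cycle of length $2k$ cancels the private variables and leaves an equation in $2k$ shared variables. Equations from different tensors can be pooled. There are about $Ld^{2k}$ of them, and spectral methods need about $N^k$. This gives the term $\sqrt NL^{-1/(2k)}$.

A hypothesis may, however, fit only a small fraction of the edges and thereby avoid all short cycles. Counting paths rules this out once $d^k\gg n$, which gives the term $n^{1/k}$. Below that point, the relaxation behaves as though a constant fraction of the edges could avoid every cycle of length at most $2k$ (Lemma 5). Whether graphs of this girth and of degree near $n^{1/k}$ exist is the subject of the Erdős girth conjecture. Lemma 5 lets us prove Theorem 2 without it.

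Theorem 2 concerns the complexity of the relaxation. It does not exclude other estimators under uniform sampling. Theorem 3 shows that, in the stated ranges and for worst-case $S$, the threshold also binds all low-degree methods. Neither is a lower bound against every polynomial-time algorithm.

## 5 Conclusion and Future Work

We have shown that coupling lowers the sample size of efficient convex completion by a polynomial factor, with no assumptions on the data or the set of entries. We have also determined the exact exponent for sum-of-squares coupled norms.

Theorem 1 extends to tensors of any odd order by merging the private modes into two equal groups, but we do not know the sharp threshold beyond order three. We have not optimized the power $1/(12k+12)$, which governs the dependence on rank and accuracy. The semidefinite programs are large, and a faster method with the same guarantee would be valuable.

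---

# Appendix

We regard the entry $e=(l,i,j,j')$ as an edge with *label* $i(e)=i$ between the *vertices* $y_{lj}$ and $z_{lj'}$. A set of entries is then a labelled bipartite multigraph. We put $\partial e=\{x_i,y_{lj},z_{lj'}\}$ and let $\partial F$ be the symmetric difference of the sets $\partial e$ over $e\in F$. For a set $A$ of variables, $\chi_A$ is their product.

We use three standard properties of a pseudo-expectation of level $D$. It satisfies the Cauchy–Schwarz inequality for polynomials of degree at most $D$. It maps monomials into $[-1,1]$. On any $D$ variables it is a true expectation, because the indicator of an assignment is its own square.

## A Proof of Theorem 1

In this section, $\lesssim$ hides constants that depend only on $k$. Suprema are over pseudo-expectations of level $D$. Let $\Phi(S)=|S|R_S(\mathsf K_D)$. This function is subadditive over disjoint unions, and it is monotone by Jensen's inequality.

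We bound the fit to each tensor by a low-degree polynomial in the shared variables. Allen et al. (2015) use an analogous step for predicates of fixed arity.

### A.1 Bounding by Matrix Chaos

We use Theorems 2.1 and 2.4 of Bandeira et al. (2025), in the following form. Let $Z=\sum\sigma_{e_1}\cdots\sigma_{e_q}A_{e_1,\dots,e_q}$, where the sum is over tuples of distinct elements of $S$ and the coefficients are fixed $\mathcal I\times\mathcal I$ matrices. For $R\subseteq[q]$, let $Z_R$ be the matrix with value $A_{e_1,\dots,e_q}(I,J)$ in row $(I,e_R)$ and column $(J,e_{R^c})$. Then
$$\mathbb E\|Z\|\le C_q\log^{q/2}(|\mathcal I|+|S|)\max_R\|Z_R\|.\tag{3}$$

**Lemma 1.** *Let $(\chi_I)_{I\in\mathcal I}$ be monomials of degree at most $D$, not necessarily distinct. Let $\mathcal T$ be a finite set of terms. Each term $\tau$ has a row $I(\tau)\in\mathcal I$, a column $J(\tau)\in\mathcal I$, and a tuple $e(\tau)$ of $q\ge1$ distinct entries of $S$. Suppose that, for every $R\subseteq[q]$, at least one of the maps*
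$$\tau\mapsto(I(\tau),e_R(\tau)),\qquad\tau\mapsto(J(\tau),e_{R^c}(\tau))$$
*is at most $\beta$-to-one. Then*
$$\mathbb E\sup\sum_\tau\sigma^{e(\tau)}\,\tilde{\mathbb E}[\chi_{I(\tau)}\chi_{J(\tau)}]\le3C_q\log^{q/2}(|\mathcal I|+|S|)\sqrt{\beta|\mathcal I||\mathcal T|}.$$

*Proof.* We reweight by degree plus average degree, as in Hsieh et al. (2023). Put
$$\Gamma_I=|\{\tau:I(\tau)=I\}|+|\{\tau:J(\tau)=I\}|+|\mathcal T|/|\mathcal I|.$$
Form $Z$ by adding $\sigma^{e(\tau)}/\sqrt{\Gamma_{I(\tau)}\Gamma_{J(\tau)}}$ at position $(I(\tau),J(\tau))$ for each $\tau$. The matrix $(\sqrt{\Gamma_I\Gamma_J}\,\tilde{\mathbb E}\chi_I\chi_J)_{I,J}$ is positive semidefinite with trace $3|\mathcal T|$. The sum in the lemma is therefore at most $3|\mathcal T|\|Z\|$.

For unit vectors $u$ and $v$, Cauchy–Schwarz gives
$$(u^\top Z_Rv)^2\le\sum_\tau\frac{u(I(\tau),e_R(\tau))^2}{\Gamma_{I(\tau)}}\cdot\sum_\tau\frac{v(J(\tau),e_{R^c}(\tau))^2}{\Gamma_{J(\tau)}}.$$
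Both factors are at most $1$, and one of them is at most $\beta|\mathcal I|/|\mathcal T|$. Now apply (3). $\square$

We call the two maps the *row map* and the *column map*.

### A.2 Control of Linear Sets

A set of entries is *linear* if no two of them share two variables.

**Lemma 2.** *Let $k\ge2$, $D\geq k+2$ and $\theta\ge1$. Let $d$ be an integer with*
$$\theta n^{1/k}\le d\le\theta n^{1/(k-1)},\qquad d\ge\theta\sqrt NL^{-1/(2k)}.$$
*Every linear set $S$ with $|S|\le Lnd$ satisfies $\Phi(S)\lesssim Lnd\,\sqrt\ell\,\theta^{-1/(4k+4)}$.*

*Proof.* The last hypothesis also holds with $k-1$ in place of $k$. Hence
$$d^k\ge\theta^2n,\qquad Ld^{2k}\ge\theta^4N^k,\qquad nLd^{k-1}\ge\frac{Ld^{2k-2}}{\theta^{k-1}}\ge\theta N^{k-1}.\tag{4}$$

*Step 1: bounding the degrees.* Cut the entries of each tensor into blocks of at most $nd$ edges, using at most $2L$ blocks in total. Within each block, split every vertex into as few copies of degree at most $d$ as possible. A block then has at most $4n$ vertices.

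After padding with isolated vertices, we have $2L$ disjoint blocks of $4n$ vertices each. Every vertex $w$ carries a private variable $u_w$, with repetitions allowed. By linearity, the graph is simple and the edges at any vertex have distinct labels. Thus a vertex and a label determine at most one edge.

*Step 2: passing to paths.* Let $B$ be the symmetric matrix with $B_{ww'}=\sigma_ex_{i(e)}/d$ for each edge $e=ww'$, and zeros elsewhere. Put $\mu_j=\tilde{\mathbb E}[u^\top B^ju]/(8nL)$. Then $\Phi(S)=4Lnd\,\mathbb E\sup\mu_1$.

Let $k'$ be the even number in $\{k,k+1\}$. We have $\mu_0=1$. Cauchy–Schwarz gives $\mu_1^2\le\mu_2$ and $\mu_{2j}^2\le\mu_{2j-2}\mu_{2j+2}$ for $2\le2j<k'$. Hence $\mu_1^{k'}\le\mu_{k'}$, and by Jensen's inequality it suffices to prove
$$\mathbb E\sup\mu_{k'}\lesssim\ell^{k/2}\theta^{-1/4}.\tag{5}$$

Let $M=8nLd^k$, which bounds the number of walks of length $k$. Let $g_{ww'}=u_w(B^{k'-k}u)_{w'}$. This polynomial has degree at most $3$, and the absolute values of its coefficients sum to at most $1$. For a walk $P=(w_0,\dots,w_k)$, let $\sigma^P$ and $x^P$ be the products of the signs and of the label variables along it. Then
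$$\mu_{k'}=\frac1M\sum_P\sigma^P\,\tilde{\mathbb E}[x^Pg_{w_0w_k}].$$
Each summand has absolute value at most $1$. At most $k^2M/d\le k^2M/\theta$ walks repeat a vertex, and we discard them. The remaining walks are directed paths.

*Step 3: forming bundles.* Put $h=\lceil\sqrt\theta\rceil$ and $h'=\lceil d^k/(nh)\rceil$. Consider the paths with a given ordered pair of ends. As long as possible, remove $h$ of them that have the same label at some common position, and call them a *small bundle*. Among the remaining paths, each label occurs fewer than $h$ times at each position. Divide these into *large bundles* of size $h'$, leaving at most $h'-1$ paths over. There are at most $32Ln^2$ pairs of ends, so at most $4M/h$ paths are left over in total. We discard them too.

For a bundle $\mathcal P$, let $f_{\mathcal P}=\sum_{P\in\mathcal P}\sigma^Px^P$. Consider the bundles of one kind, and let $t\in\{h,h'\}$ be their size. There are at most $M/t$ of them. Since $\tilde{\mathbb E}g_{ww'}^2\le1$ for every $\sigma$, Cauchy–Schwarz and Jensen's inequality bound their contribution to $\mathbb E\sup\mu_{k'}$ by the square root of
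$$\frac1{Mt}\,\mathbb E\sup\sum_{\mathcal P}\tilde{\mathbb E}f_{\mathcal P}^2.\tag{6}$$
It remains to show that (6) is $\lesssim\ell^k\theta^{-1/2}$ for both kinds. We expand the squares into at most $Mt$ pairs $(P,P')$. The edges of the two paths are denoted by $e_s,e'_s$ and their labels by $i_s,i'_s$.

*Step 4: small bundles.* The pairs with $P=P'$ contribute at most $1/h$ to (6). Classify the other pairs by the position $p$ that defines their bundle and by the positions in $P$ and $P'$ of the edges of $P\triangle P'$. There are at most $k4^k$ classes.

We apply Lemma 1 to each class, with $\mathcal I=[N]^{k-1}$. The row and column are the label sequences of $P$ and $P'$ with position $p$ deleted. The deleted label cancels in $x^Px^{P'}$. The tuple lists the edges of $P\triangle P'$ by position.

Let $s$ be the first position where the paths differ. They have the same vertex $w_{s-1}$, and $e_s\notin P'$, so $s$ is fixed by the class and $e_s$ is in the tuple. Whichever map receives $e_s$ determines $w_{s-1}$ up to two choices. That map also records all but one label of one of the paths. Walking outward from $w_{s-1}$ leaves at most $d$ choices for this path. The other path is in the same bundle. Thus $\beta=2dh$ is valid. By (4), the quantity (6) is
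$$\lesssim\frac1h+\ell^k\sqrt{\frac{dN^{k-1}}M}\lesssim\ell^k\theta^{-1/2}.$$

*Step 5: large bundles.* A path shares an edge with at most $k^2h$ paths of its bundle, including itself. Such pairs contribute at most $k^2h/h'\lesssim1/\theta$ to (6).

For the edge-disjoint pairs, take $\mathcal I=[N]^k$ and the tuple of all $2k$ edges. We exchange the last labels between row and column:
$$I=(i_1,\dots,i_{k-1},i'_k),\qquad J=(i'_1,\dots,i'_{k-1},i_k).$$
Once one path is known, a single label of the other at a known position leaves fewer than $h$ choices for it. There are three cases.

- The row map receives $e_k$. With $i_1,\dots,i_{k-1}$, this leaves at most two choices for $P$. The label $i'_k$ then leaves fewer than $h$ choices for $P'$.
- The column map receives $e_k$ and some $e'_s$. The edge $e'_s$ and the labels $i'_1,\dots,i'_{k-1}$ leave at most two choices for the first $k$ vertices of $P'$. Its last vertex is an end of $e_k$. The label $i_k$ then leaves fewer than $h$ choices for $P$.
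- The row map receives every edge of $P'$. This determines $P'$, and the label $i_1$ leaves fewer than $h$ choices for $P$.

Thus $\beta=4h$ is valid. By Lemma 1 and (4), these pairs contribute
$$\lesssim\ell^k\sqrt{\frac{hN^k}{Mh'}}\le\ell^k\sqrt{\frac{h^2N^k}{Ld^{2k}}}\lesssim\ell^k\theta^{-1/2}.$$
This proves (5). $\square$

### A.3 Final Bounds

*Proof of Theorem 1.* Let $\theta=m/m_k$ and $d=\lceil m/n\rceil$. Since $R_S(\mathsf K_D)\le1$, we may assume $\theta\ge1$. Then $nd\le2m$ and $Lm\ge\theta(N+nL)$.

Let $k_0\le k$ be the least positive integer with $d\ge\theta n^{1/k_0}$. We also have $d\ge\theta\sqrt NL^{-1/(2k_0)}$.

If $k_0=1$, apply Lemma 1 with one term per entry, row $x_i$, column $y_{lj}z_{lj'}$, and $q=\beta=1$. This gives $\Phi(S)\lesssim\sqrt{\ell(N+Ln^2)Lm}\lesssim Lm\sqrt{\ell/\theta}$, which suffices.

If $k_0\ge2$, we first remove frequent pairs, as in Abascal et al. (2021). Let $\Delta=\lceil\theta^{1/(6k+6)}\rceil$. As long as possible, remove $\Delta$ entries that contain a common pair of variables. Apply Lemma 1 to all removed entries, with the common pair as row, the third variable as column, and $q=\beta=1$. Here $|\mathcal I|\le Lm/\Delta+N+2nL$.

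Each remaining entry shares two variables with fewer than $3\Delta$ others. Greedy coloring splits these entries into $3\Delta$ linear sets, and Lemma 2 applies to each with parameter $k_0$. By subadditivity,
$$R_S(\mathsf K_D)\lesssim\sqrt\ell\,\big(\Delta^{-1/2}+\theta^{-1/2}+\Delta\,\theta^{-1/(4k+4)}\big)\lesssim\sqrt\ell\,\theta^{-1/(12k+12)}.$$

For the excess risk, generate the split by pairing the entries at random and tossing a fair coin for each pair. Condition on the pairing. The contraction inequality and the monotonicity of $\Phi$ give
$$\mathbb E\sup_{\|\mathcal W\|_D\le r}(\mathcal L_{\rm Test}-\mathcal L_{\rm Train})(\mathcal W)\le\frac2{|S|}\cdot2\Lambda r\,\Phi(S).$$
The same holds with the two sets exchanged. Add the two bounds and use the optimality of $\hat{\mathcal W}$. $\square$

## B Proof of Theorem 2

A cycle is *short* if its length is at most $2k$. Two parallel edges form a cycle of length two. An edge set is *clean* if it contains no short cycle. "With high probability" means with probability $1-o(1)$.

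We first construct a pseudo-expectation over clean subsets of $S$ with constant density. We then solve the equations $\chi_{\partial e}=\sigma_e$ on the selected subset by a second pseudo-expectation that depends on it only locally. Both stages use the parity construction of Grigoriev (2001) and Schoenebeck (2008). The locality arguments are in the spirit of the closures of Shelah and Spencer (1988) and Kothari et al. (2017).

### B.1 Counting Tools

Fix a vertex set $U$ of bounded size. Suppose that an edge set $Q$ has $q$ edges, $v$ vertices outside $U$, and $\kappa$ components that miss $U$. The subsets of $Q$ with even degree outside $U$ form an $\mathbb F_2$-space of dimension $\rho_U(Q)=q-v+\kappa$. For bounded $q$, the expected number of $Q\subseteq S$ with these parameters is
$$O\big(L^\kappa n^v(d/n)^q\big)=O\big((Ln)^\kappa d^qn^{-\rho_U(Q)}\big).\tag{7}$$

**Lemma 3.** *Consider $n^{O(1)}$ fixed families of nonempty edge sets. Suppose that each family has $O(n^{-\delta})$ members contained in $S$ in expectation. Then there is a constant $s$ such that, with high probability, $S$ does not contain $s$ pairwise disjoint members of any one family.*

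*Proof.* Disjoint sets are present independently, so the probability for one family is $O(n^{-\delta s})$. Take a union bound. $\square$

We combine this with the sunflower lemma (Erdős and Rado, 1960). It states that any sufficiently large family of distinct sets of bounded size has $s+1$ members whose pairwise intersections all equal one set $K$, the kernel. At least $s$ of these members differ from $K$.

### B.2 A Pseudo-Subgraph of Large Girth

For a family $\mathcal F$ of cycles, let $\oplus\mathcal F$ be the symmetric difference of their edge sets. Linear independence is over $\mathbb F_2$. Put $f(w)=(\nu+2)w/\eta$. For any constants $T$ and $w\ge1$, the following holds with high probability:
$$\mathcal F\text{ an independent family of short cycles in }S,\quad|\mathcal F|\le T,\quad|{\oplus\mathcal F}|\le w\quad\Longrightarrow\quad|\mathcal F|\le f(w).\tag{8}$$
Indeed, the union of such a family has at most $k|\mathcal F|+w/2$ edges and at most $w$ components, and it has $\rho_\emptyset\ge|\mathcal F|$. By (7), the expected number of such unions is $O(n^{(\nu+3/2)w-\eta|\mathcal F|})$. This is a linear isoperimetric inequality of the kind used by Babson et al. (2011).

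Consider families of between $2$ and $T$ cycles of a common length $t\le2k$ with $|{\oplus\mathcal F}|\le t$. Call such a family *tight* if it is minimal under inclusion. Every nonempty proper subfamily $\mathcal G$ of a tight family satisfies
$$|{\oplus\mathcal G}|\ge t.\tag{9}$$

**Lemma 4.** *For every fixed $T$, with high probability each short cycle lies in at most $C$ tight families, each of size at most $C$. The constant $C$ depends only on $k,\eta,\nu$.*

*Proof.* Let $\mathcal F$ be tight, with union $H$. By (9), deleting one cycle leaves an independent family, and its sum has at most $4k$ edges. Hence $|\mathcal F|\le f(4k)+1$ by (8). Also $H$ is connected, since otherwise (9) would give $|{\oplus\mathcal F}|\ge2t$.

Let $K\subsetneq H$ be an edge set containing some cycle of $\mathcal F$, and let $U$ be its vertex set. We claim that $H\setminus K$ contains a nonempty set $Q$ such that
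$$\text{every component of }Q\text{ meets }U,\qquad|Q|\le k\,\rho_U(Q).\tag{10}$$
Let $\mathcal F'$ consist of the cycles of $\mathcal F$ not contained in $K$. It is a nonempty proper subfamily. The sets $Z\setminus K$ for $Z\in\mathcal F'$ have even degree outside $U$.

Suppose first that these sets are independent. Take $Q=H\setminus K$. Its components meet $U$, and $\rho_U(Q)\ge|\mathcal F'|$. Let $X=\oplus\mathcal F'$ and $X_0=\oplus(\mathcal F\setminus\mathcal F')\subseteq K$. By (9), $|X\triangle X_0|\le t\le|X_0|$, so $|X\setminus K|\le|X\cap K|$. Every edge of $Q\setminus X$ lies on at least two cycles of $\mathcal F'$. Therefore
$$t|\mathcal F'|\ge2|Q|-|X\setminus K|+|X\cap K|\ge2|Q|,$$
which gives (10).

Otherwise, take a minimal $\mathcal G\subseteq\mathcal F'$ for which these sets are dependent, and let $Q=(\bigcup\mathcal G)\setminus K$. Then $\rho_U(Q)\ge|\mathcal G|-1$ and $\oplus\mathcal G\subseteq K$. Every edge of $Q$ is covered at least twice, so (9) gives $t|\mathcal G|\ge2|Q|+t$. A component of $Q$ that missed $U$ would be a union of whole cycles with empty sum, contrary to (9). This again gives (10).

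By (7) and (2), for each fixed $U$ the expected number of nonempty sets of bounded size satisfying (10) is $O(n^{-\eta})$. Apply Lemma 3 to these families.

If one cycle lay in too many tight families, their unions would include a sunflower with $s+1$ members. Its kernel $K$ would contain that cycle. The claim would then give $s$ disjoint sets satisfying (10) for the same $U$, a contradiction. All sets involved have size bounded in terms of $k,\eta,\nu$, so the resulting constant does not depend on $T$. $\square$

**Lemma 5.** *There is $c=c(k,\eta,\nu)>0$ such that, for every fixed $D'\ge2k$, the following holds with high probability. There is a pseudo-expectation $\tilde{\mathbb E}_b$ of level $D'$ on variables $b_e\in\{0,1\}$, $e\in S$, with $\tilde{\mathbb E}_b\,b_e=c$ for every $e$. On any $D'$ edges, it is the law of the indicator vector of a random clean set.*

*Proof.* Take $w=2D'$ and $T=\lceil2f(w)\rceil$. By Lemma 4, we can color the short cycles with $r_0=r_0(k,\eta,\nu)$ colors so that two cycles get different colors if they have different lengths or lie in a common tight family. Any family of at most $T$ cycles of one color is independent, since a dependent family would contain a tight one.

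Fix a color and introduce sign variables $(\zeta_e)_{e\in S}$. For an edge set $X$ with $|X|\le w$, put $\tilde{\mathbb E}\zeta^X=(-1)^{|\mathcal F|}$ if $X=\oplus\mathcal F$ for a family of at most $f(w)$ cycles of this color. Otherwise put $\tilde{\mathbb E}\zeta^X=0$. The family is unique by independence.

On sets of size at most $D'$, the relation $\tilde{\mathbb E}\zeta^{X\triangle X'}\ne0$ is an equivalence relation by (8), and the signs multiply. The moment matrix is thus block diagonal, with blocks of the form $vv^\top$. So we have a pseudo-expectation of level $D'$. It gives $\zeta^Z$ the value $-1$ for each cycle $Z$ of this color. It gives $\zeta_e$ the value $0$, since a single edge is not a sum of cycles.

Take the tensor product of these functionals over the colors, on separate variables $\zeta^{(1)},\dots,\zeta^{(r_0)}$. It is nonnegative on squares of polynomials of degree at most $D'$ in each group. Put
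$$b_e=\prod_{j\le r_0}\frac{1+\zeta^{(j)}_e}2,\qquad c=2^{-r_0}.$$
If every edge of a short cycle had $b_e=1$, the signs of its color would multiply to $+1$. This event therefore has probability zero. $\square$

### B.3 Control of Clean Sets

Put $\gamma=d/\sqrt N$. By (2),
$$\gamma\le n^{-\delta},\qquad L\gamma^t\le n^{-\delta t}\quad\text{for }t\ge2k+2.\tag{11}$$
Every edge set splits into edge-disjoint cycles and paths so that the ends of the paths are distinct and are exactly the vertices of odd degree. For a clean set, these cycles have length at least $2k+2$.

Fix a set $A$ of variables of bounded size. Call its members *old* and all other variables *new*. For a set $F$ of $q$ edges, let $\xi$ be the number of new label variables in $\partial F$ minus the number of old ones. For bounded $q$, there are $O(N^{(q+\xi)/2})$ labellings with a given $\xi$, because every label that occurs in $F$ but not in $\partial F$ occurs at least twice.

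Now choose the vertices of each piece and multiply by $(d/(nN))^q$. The expected number of $F\subseteq S$ with a given $\xi$ and given kinds and lengths of pieces is at most $O(N^{\xi/2})$ times the product of the following factors.

| Piece of length $t$ | cycle | path, two new ends | path, one old end | path, two old ends |
|---|---|---|---|---|
| Factor | $L\gamma^t$ | $Ln\gamma^t$ | $\gamma^t$ | $\gamma^t/n$ |

Define $\omega$ by $N^\omega=n^{1-\eta/2}\gamma^{-(k+1)}$. Then $N^{\omega-k/2}=n^{1-\eta/2}/(d^k\gamma)>1$, so $2\omega>k$. Since $N\ge n^{2\delta}$ and $d\ge1$, we also have $\omega\le(k+1)/2+1/(2\delta)$. Give each $x_i$ weight $1$ and each private variable weight $\omega$. Let $\mathrm{wt}(A)$ be the total weight of $A$.

Let $\mathcal M$ be the family of variable sets of weight at most $D\max\{1,\omega\}$. It contains every set of size at most $D$. Choose a constant $w$ such that all members of $\mathcal M$ have size at most $w/2$. For the rest of this section, put $T=\lceil(2\nu+1)w/\delta\rceil$.

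Apply the table with $A=\emptyset$. By (11), the expected number of clean sets with $q$ edges and $|\partial F|\le w'$ is $O((LnN)^{w'/2}n^{-\delta q})$. Take $w'=0$ and $w'=w$. With high probability, every clean $F\subseteq S$ with $|F|\le2T$ satisfies
$$\partial F=\emptyset\ \Rightarrow\ F=\emptyset,\qquad\qquad|\partial F|\le w\ \Rightarrow\ |F|\le T.\tag{12}$$

We say that $F$ *reduces* $A$ if $F$ is clean, $|F|\le T$, and
$$\mathrm{wt}(A\triangle\partial F)\le\mathrm{wt}(A\triangle\partial F')\quad\text{for all }F'\subseteq F.$$

**Lemma 6.** *For each $A$ of bounded size, the expected number of nonempty subsets of $S$ that reduce $A$ is $O(n^{-\delta})$. With high probability, every $A$ with $|A|\le w$ is reduced by $O(1)$ subsets of $S$.*

*Proof.* Decompose a reducing set $F$ as above. No path of length at most $k$ has two new ends. Deleting such a path would lower $\mathrm{wt}(A\triangle\partial F)$ by at least $2\omega-k>0$.

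Let $F_1$ be the union of the paths of length at most $k$ with two old ends. Summed over all labellings, each such path contributes a factor $O(d^k/n)=O(n^{-\eta})$ to the expected count.

Given $F_1$, count $F_2=F\setminus F_1$ by the table, relative to $A_1=A\triangle\partial F_1$. The ends of the remaining paths keep their status as old or new. Suppose that $p_+$ of these paths have two new ends and $p_-$ have two old ends. All of those have length at least $k+1$. The inequality $\mathrm{wt}(A_1\triangle\partial F_2)\le\mathrm{wt}(A_1)$ says that $\xi\le2\omega(p_--p_+)$. Distributing $N^{\xi/2}$ among these paths leaves factors of at most
$$Ln\gamma^{k+1}N^{-\omega}\le n^{-\eta/2}\qquad\text{and}\qquad\gamma^{k+1}N^\omega/n=n^{-\eta/2}.$$
Every other piece has a factor of at most $n^{-\delta}$ by (11). Since $F$ has at least one piece, the first claim follows.

If $F$ reduces $A$ and $K\subseteq F$, then $F\setminus K$ reduces $A\triangle\partial K$. A large sunflower of sets reducing $A$, with kernel $K$, would thus give many disjoint nonempty sets reducing $A\triangle\partial K$. Lemma 3, applied to all variable sets of size at most $w+3T$, excludes this. $\square$

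### B.4 Composing the Two Stages

*Proof of Theorem 2.* For $|A|\le w$, let $E(A)$ be the union of the subsets of $S$ that reduce $A$. By Lemma 6, $|E(A)|\le C'$ for a constant $C'$. Assume (12), and take $\tilde{\mathbb E}_b$ from Lemma 5 with $D'=\max\{3C',2k\}$. None of these events involves $\sigma$. Now fix any $\sigma\in\{\pm1\}^S$.

Let $H\subseteq S$ be clean. For $|A|\le w$, put $\phi_H(A)=\sigma^F$ if some $F\subseteq H$ has $|F|\le T$ and $\partial F=A$. Otherwise put $\phi_H(A)=0$. By (12), the set $F$ is unique. Also by (12), the relation $\phi_H(A\triangle A')\ne0$ is an equivalence relation on $\mathcal M$, and the signs multiply.

Let $\pi_H(A)$ be the member of least weight in the class of $A$, with ties broken by a fixed order. For $R\in\mathcal M$, put $\psi_{H,R}(A)=\mathbf 1\{\pi_H(A)=R\}\,\phi_H(A\triangle R)$. Then
$$\phi_H(A\triangle A')=\sum_{R\in\mathcal M}\psi_{H,R}(A)\,\psi_{H,R}(A')\qquad\text{for }A,A'\in\mathcal M.\tag{13}$$

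These quantities depend on $H$ only locally. The set $F$ that leads from $A$ to $\pi_H(A)$ reduces $A$, because a subset giving smaller weight would give a lighter member of the class. Conversely, every $F\subseteq H$ that reduces $A$ gives a member $A\triangle\partial F$ of the class. Hence $\psi_{H,R}(A)$ depends only on $H\cap E(A)$. The same holds for $\phi_H(A)$, since a clean set with $|F|\le T$ and $\partial F=A$ reduces $A$.

We may therefore write these quantities as polynomials $\phi_b(A)$ and $\psi_{b,R}(A)$ in $(b_e)_{e\in E(A)}$, with value zero on sets that are not clean. Define
$$\tilde{\mathbb E}\chi_A=\tilde{\mathbb E}_b\,\phi_b(A).$$
Clearly $\tilde{\mathbb E}1=1$. Each instance of (13) involves at most $3C'$ edges, and on these $\tilde{\mathbb E}_b$ is a true distribution over clean sets. So (13) holds under $\tilde{\mathbb E}_b$. For $p=\sum_{|A|\le D}p_A\chi_A$, it follows that
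$$\tilde{\mathbb E}p^2=\sum_R\tilde{\mathbb E}_b\Big(\sum_Ap_A\,\psi_{b,R}(A)\Big)^2\ge0,$$
since the polynomials being squared have degree at most $C'$. Thus $\mathcal W_e=\tilde{\mathbb E}\chi_{\partial e}$ defines a member of $\mathsf K_D$.

Finally, let $e\in S$. We have $\phi_b(\partial e)=\sigma_eb_e$ on clean sets, and hence $\mathcal W_e=c\,\sigma_e$, unless some clean $F\subseteq S$ other than $\{e\}$ has $|F|\le T$ and $\partial F=\partial e$. Such a set avoids $e$ by (12), and it reduces $\partial e$. By Lemma 6, conditionally on $e\in S$, a nonempty reducing set that avoids $e$ exists with probability $O(n^{-\delta})$. Since $|S|$ is concentrated around $Lnd$, Markov's inequality shows that with high probability only $o(|S|)$ entries are exceptional. $\square$

## C Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* For $k\in\{2,3,5\}$ and every prime power $q$, there is a $(q+1)$-regular bipartite graph of girth $2k+2$ with $n_0=1+q+\dots+q^k$ vertices on each side. These are the incidence graphs of projective planes, generalized quadrangles and generalized hexagons (see Benson, 1966). Choose $q$ so that $n_0\le n$ and $n_0=\Omega(n)$. A path of length $k$ is determined by its ends. The graph therefore has at most $n_0(q+1)^{t-k}\le(q+1)^t$ cycles of length $t$.

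For each tensor, keep every edge independently with probability $d/(q+1)$, which is less than $1$ for large $n$. Give each kept edge an independent uniform label. With high probability, $|S|=\Omega(Lnd)$.

A set $F$ with $\partial F=\emptyset$ is an edge-disjoint union of cycles, and every label occurs in it an even number of times. If $|F|=s\le n^\delta$, a union bound over pairings shows that the labels have this property with probability at most $(n^\delta/N)^{s/2}$. The expected number of such nonempty sets is thus at most $\sum_{j\ge1}\varepsilon^j$, where
$$\varepsilon=\sum_{t\ge k+1}L\Big(\frac{d^2n^\delta}N\Big)^t=O(n^{-\eta/2}).$$
Fix an outcome with $|S|=\Omega(Lnd)$ and no such set. For a random atom $\mathcal Y$, every nonempty product of at most $n^\delta$ distinct values in $S$ has mean zero. This proves independence. It also shows that $\mathbb E[p\,\mathcal Y_e]=0$ for every test entry $e$ and every predictor $p$ of the stated degree. Hence $\mathbb E(p-\mathcal Y_e)^2\ge1$. $\square$

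*Proof of Corollary 1.* For $k\ge\lambda+2$, the second term in the definition of $\alpha(\lambda)$ dominates, and it is nondecreasing in $k$. The minimum is therefore attained at some $k\le\lceil\lambda\rceil+2$. For this $k$ we have $m_k\le2n^{1+\alpha(\lambda)}$, and Theorem 1 gives part 1.

For part 2, let $k$ be the largest integer with $a<1/k$. Since $1/(k+1)\le a<\alpha(\lambda)$, the definition of $\alpha$ forces $a<\frac12-\frac\lambda{2k+2}$. Thus (2) holds for $d=n^a$ and some $\eta>0$, and Theorem 2 applies.

For part 3, take $k=2$ on $[0,1]$, $k=3$ on $[1,2]$, and $k=5$ on $[3,4]$. On each range, $\alpha(\lambda)=\min\{\frac1k,\frac12-\frac\lambda{2k+2}\}$. So (2) holds again, and Theorem 3 applies. $\square$
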